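# Exact identified sets for an unknown Gaussian covariance

Claude

*Autonomous unpublished manuscript*

**Abstract**

A law observed through Gaussian noise of unknown covariance can be compatible with many noise covariances. In dimension one they form an interval. We determine which sets occur in higher dimension. Every nonempty compact set that is closed downward in the Loewner order is an identified set, and this remains true when the latent law must be log-concave. The observation law can be arbitrarily close to a Gaussian. We also prove three rigidity theorems. A reference with positive potential curvature is either Gaussian-divisible or has the least compatible variance in some direction. For a log-concave observation law, the largest noise variances in single directions determine the unrestricted identified set up to a factor of sharp order $d$. Finally, we characterize the identified sets for which every compatible latent law can be log-concave. The constructions use a separation lemma for heat flows with incomparable covariances, and the rigidity results use saddle-point inversion.

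**Keywords:** Gaussian deconvolution; partial identification; Gaussian components; log-concavity; Loewner order.

**2020 Mathematics Subject Classification:** 62G07, 60E10; 62H05, 35K05.

## 1 Introduction and latent classes

Suppose we know the law $q$ of a latent vector plus independent centered Gaussian noise. The noise covariances consistent with $q$ form the *identified set*. We ask what shapes this set can have, and whether a shape constraint on the latent law restricts them.

Let $\mathbb S_+$ be the cone of positive semidefinite $d\times d$ matrices. Write $\gamma_A$ for the centered Gaussian law with covariance $A$, and $\phi_A$ for its density when $A\succ0$. Log-concave laws may be supported on affine subspaces. Define

$$
\begin{aligned}
\mathcal I(q)&=\{A\in\mathbb S_+:\ q=f*\gamma_A\text{ for some probability law }f\},\\
\mathcal I_{\rm lc}(q)&=\{A\in\mathbb S_+:\ q=f*\gamma_A\text{ for some log-concave law }f\}.
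\end{aligned}
$$

The matrix $A$ determines the latent law, which we denote by $f_A$. A set $\mathcal K\subset\mathbb S_+$ is a *lower set* if $0\preceq A'\preceq A\in\mathcal K$ implies $A'\in\mathcal K$. Both identified sets are compact lower sets (Lemma 2.1). There is no other restriction.

**Theorem 1.1 (All identified sets).** *Let $\mathcal K\subset\mathbb S_+$ be a nonempty compact lower set, let $\Gamma\succ A$ for every $A\in\mathcal K$, and let $\varepsilon>0$. There are centered laws $q_1,q_2$ with covariance $\Gamma$, within total variation distance $\varepsilon$ of $\gamma_\Gamma$, such that*

$$
\mathcal I(q_1)=\mathcal K,\qquad \mathcal I_{\rm lc}(q_2)=\mathcal K.
$$

*In both cases every $f_A$ with $A\in\mathcal K$ has a smooth positive density.*

In particular, identified sets need not be convex. Their maximal elements can be any nonempty compact family of pairwise incomparable covariances.

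The question arises from the compatible-law formula of Schubr [11, Theorem 1.5]. Take an isotropic reference $\rho$ and put $q=\rho*\gamma_\Lambda$. Call a centered log-concave density $f$ a *compatible input* if $\|\operatorname{Cov}(f)-I\|_{\rm F}\le\zeta$ and $f*\gamma_A=q$ for some $0\preceq A\preceq SI$. That theorem assumes Gaussian divisibility in the form

$$
\rho=\nu*\gamma_{\tau I},\qquad \tau>0,\qquad \alpha I\preceq-\nabla^2\log\nu\preceq\beta I,\qquad 0<\alpha\le\beta<\infty. \tag{1}
$$

It shows that, for small $\zeta$, every permitted $A$ with $\|A-\Lambda\|_{\rm F}\le\zeta$ gives a compatible input. We can now say exactly what may replace this ball when (1) is dropped.

**Corollary 1.2 (Compatible inputs at a log-concave reference).** *Let $0<\zeta<1$ and $\zeta I\preceq\Lambda\preceq(S-\zeta)I$. Let $\mathcal E$ be a subset of the ball $\{D=D^{\mathsf T}:\|D\|_{\rm F}\le\zeta\}$. There is an isotropic log-concave reference whose compatible inputs are exactly $\{f_{\Lambda+D}:D\in\mathcal E\}$ if and only if $\mathcal E$ is closed, contains $0$, and is closed downward within the ball.*

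A positive lower bound on the curvature of the reference changes the answer.

**Theorem 1.3 (Divisibility or an extremal direction).** *Let $\rho$ be a positive $C^2$ probability density with $-\nabla^2\log\rho\succeq cI$ for some $c>0$, and let $\Lambda\in\mathbb S_+$. Exactly one of the following holds.*

*(a) The reference satisfies (1) for some probability density $\nu$.*

*(b) There is a unit vector $v$ such that $v^{\mathsf T}Av\le v^{\mathsf T}\Lambda v$ for every $A\in\mathcal I(\rho*\gamma_\Lambda)$.*

At such a reference, the set $\mathcal E$ either fills the ball for small $\zeta$ or lies in a half-space $\{v^{\mathsf T}Dv\le0\}$. The curvature bound cannot be omitted: for $d\ge2$, Corollary 1.2 realizes $\mathcal E=\{\operatorname{tr}D\le0\}$, which violates both alternatives.

Two envelopes of a nonempty compact lower set appear in the remaining results. Put

$$
\begin{gathered}
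\sigma_{\mathcal K}(v)=\max_{A\in\mathcal K}v^{\mathsf T}Av,\qquad
\mathcal K^{\rm out}=\{A\in\mathbb S_+:v^{\mathsf T}Av\le\sigma_{\mathcal K}(v)\text{ for all }v\},\\
\mathcal K^{\rm in}=\operatorname{conv}\{A\in\mathcal K^{\rm out}:\operatorname{rank}A\le1\}.
\end{gathered}
$$

Both are convex and depend only on the directional bounds $\sigma_{\mathcal K}$. Spectral decomposition gives $\mathcal K^{\rm in}\subset\mathcal K^{\rm out}\subset d\,\mathcal K^{\rm in}$.

**Theorem 1.4 (Combining Gaussian components).** *If $q$ is log-concave and $\mathcal K=\mathcal I(q)$, then*

$$
\frac1{8d}\,\mathcal K^{\rm out}\subset\frac18\,\mathcal K^{\rm in}\subset\mathcal K\subset\mathcal K^{\rm out}. \tag{2}
$$

*In the inclusion $(8d)^{-1}\mathcal K^{\rm out}\subset\mathcal K$, the factor cannot be raised above $3/(d+2)$.*

For example, a log-concave law with rank-one Gaussian components along $d$ linearly independent directions has a nonsingular Gaussian component. By Theorem 1.1, this fails for general laws when $d\ge2$. It also fails if the remaining factor must be log-concave.

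**Theorem 1.5 (When every compatible law is log-concave).** *For a nonempty compact lower set $\mathcal K$, there is a law $q$ with $\mathcal I(q)=\mathcal I_{\rm lc}(q)=\mathcal K$ if and only if $\mathcal K=\mathcal K^{\rm out}$.*

The latent law $f_A$ has no nonzero Gaussian component exactly when $A$ is maximal in $\mathcal I(q)$. Apply Theorem 1.5 to $\{A\in\mathbb S_+:A_{ii}\le1\text{ for all }i\}$, whose maximal elements are the correlation matrices. This gives one observation law for which *every* correlation matrix is the noise covariance of a log-concave latent law without Gaussian components.

The table summarizes the possible shapes. Its third row gives a necessary condition only.

| Observation law | Identified set | Possible shapes |
|---|---|---|
| Arbitrary | $\mathcal I(q)$ | All nonempty compact lower sets |
| Log-concave | $\mathcal I_{\rm lc}(q)$ | All nonempty compact lower sets |
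| Log-concave | $\mathcal I(q)$ | Subject to (2); possibly nonconvex (Proposition 6.1) |
| Every $f_A$ log-concave | $\mathcal I(q)=\mathcal I_{\rm lc}(q)$ | Exactly the sets with $\mathcal K=\mathcal K^{\rm out}$ |

### 1.1 Relation to earlier work

The closest result is the formula of Schubr [11] described above. Proposition 8.1 of that paper shows that (1) can fail for smooth laws near a Gaussian. Its use of Fourier bumps to exclude Gaussian components is adapted in Section 5.3. The conditional Hessian identity in Lemma 2.3 is standard and is also used there.

For $d=1$ there is a largest Gaussian component, so excluding Gaussian components from the latent law gives identification; see Matias [6] and the recent account of Forré [2]. Nguyen, Le, Bariletto and Ho [8] estimate a multivariate noise covariance by trace maximization, for compactly supported mixing laws. The correlation example shows that largest trace need not select a unique covariance for log-concave mixing laws.

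The general theory of convolution factors is developed by Linnik and Ostrovskii [5]. Gaussian components of linear structures and of finite mixtures are studied in [9] and [4]. That a greatest Gaussian component can fail to exist for $d\ge2$ is elementary, and we do not claim it. We know of no earlier characterization of the possible sets, nor of earlier forms of Theorems 1.3–1.5.

Several ingredients are classical. The question of when a normal mixture is normal, which arises in Lemma 2.2, goes back to Teicher [12]. Nguyen and Nguyen [7] use duality between scalar Gaussian mixtures and heat solutions to study signed mixing measures. The complex inversion formula in Section 4 is that of the Weierstrass transform [3]. We also use the Brascamp–Lieb inequality [1]: under a probability density $e^{-\Phi}$ with $\nabla^2\Phi\succ0$, one has $\operatorname{Var}g\le\mathbb E[\nabla g^{\mathsf T}(\nabla^2\Phi)^{-1}\nabla g]$.

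## 2 Analytic tools and a background density

**Lemma 2.1 (Necessary conditions).** *The sets $\mathcal I(q)$ and $\mathcal I_{\rm lc}(q)$ are compact lower sets.*

*Proof.* Log-concavity is preserved by convolution and weak limits [10]. If $0\preceq A'\preceq A$, take $f_{A'}=f_A*\gamma_{A-A'}$. Closedness follows from $\widehat f_A(\xi)=\widehat q(\xi)e^{\xi^{\mathsf T}A\xi/2}$ and Lévy's continuity theorem. Boundedness follows because $|\widehat f_A|\le1$, while $|\widehat q|\ge1/2$ near zero. □

The next lemma will let us destroy log-concavity at one covariance while preserving it at a compact family of others.

**Lemma 2.2 (Separation of heat flows).** *Let $\mathcal B$ be a nonempty compact set of positive definite matrices. Let $B_0\succ0$, and suppose no $B\in\mathcal B$ satisfies $B\preceq B_0$. For all $\eta,N>0$ there is a real $h\in C_c^\infty(\mathbb R^d)$ with*

$$
\nabla^2(h*\gamma_B)\preceq\eta I\ \text{ on }\mathbb R^d\text{ for all }B\in\mathcal B,
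\qquad \Delta(h*\gamma_{B_0})(0)\ge N.
$$

*Proof.* On $\Omega=\mathbb R^d\times\mathcal B\times S^{d-1}$ define $Th(x,B,\omega)=\partial_\omega^2(h*\gamma_B)(x)$. Then $Th\in C_0(\Omega)$. Put $\ell(h)=\Delta(h*\gamma_{B_0})(0)$.

If the assertion fails, scaling gives $\ell(h)\le(N/\eta)\sup_\Omega Th$ for all $h$. Hence $Th\mapsto\ell(h)$ is well defined. By Hahn–Banach it extends to a linear functional on $C_0(\Omega)$ dominated by $F\mapsto(N/\eta)\sup F$. The extension is bounded and positive, so it is integration against a finite positive measure $\mu$. Since $h$ is arbitrary,

$$
\Delta\phi_{B_0}=\int_\Omega\partial_\omega^2\phi_B(\cdot-x)\,d\mu
\qquad\text{in }L^1(\mathbb R^d).
$$

Take Fourier transforms at $tv$, where $|v|=1$, and divide by $-t^2$:

$$
e^{-t^2v^{\mathsf T}B_0v/2}=\int_\Omega(\omega\cdot v)^2\,e^{itv\cdot x-t^2v^{\mathsf T}Bv/2}\,d\mu.
$$

By continuity this also holds at $t=0$. Thus $N(0,v^{\mathsf T}B_0v)$ is a mixture of the laws $N(v\cdot x,v^{\mathsf T}Bv)$, with mixing probability $(\omega\cdot v)^2\,d\mu$. Integrating $y\mapsto\cosh(ty)$ against both sides gives

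$$
1=\int_\Omega(\omega\cdot v)^2\cosh(tv\cdot x)\,e^{t^2v^{\mathsf T}(B-B_0)v/2}\,d\mu. \tag{3}
$$

Letting $t\to\infty$ shows that $\{\omega\cdot v\ne0,\ v^{\mathsf T}(B-B_0)v>0\}$ is $\mu$-null. Each $B-B_0$ has a positive eigenvalue, so these sets cover $\Omega$ as $v$ runs through a countable dense subset of the sphere. Therefore $\mu=0$, contradicting (3). □

We will place infinitely many such perturbations in the tail of one density. Its curvature must tend to zero, so that it affects distant perturbations only through a translation.

Fix $0<s\le1/2$. Let $b=e^{-U}$ be the probability density with

$$
U(x)=(1+|x|^2/r^2)^{3/4}+\text{constant},
$$

where $r$ is chosen so that $\operatorname{Cov}(b)=sI$. Put $\kappa(z)=(1+|z|)^{-1/2}$. Differentiation gives $c\kappa(z)I\preceq\nabla^2U(z)\preceq C\kappa(z)I$. We also have

$$
\kappa(a)\le\kappa(z)(1+|z-a|)^{1/2},\qquad
\left|\frac{\kappa(a)}{\kappa(z)}-1\right|\le\kappa(a)|z-a|. \tag{4}
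$$

For $sI\preceq B\preceq2I$, write $b_B=b*\gamma_B$ and $x_B(z)=z+B\nabla U(z)$. The map $x_B$ is a bijection: its inverse at $x$ is the unique minimizer of $U(z)+\frac12(z-x)^{\mathsf T}B^{-1}(z-x)$. Constants in this section and the next may depend on $d$ and $s$, but not on $B$.

**Lemma 2.3 (Perturbations in the tail).** *There are $c_0,C_0>0$ such that*

$$
c_0\kappa(z)I\preceq-\nabla^2\log b_B(x_B(z))\preceq C_0\kappa(z)I. \tag{5}
$$

*Let $h$ be bounded and supported in the ball of radius $R$, and put $M=[b\,h(\cdot-a)]*\gamma_B\,/\,b_B$. For $k=0,1,2$ and all $a,z,y$,*

$$
\begin{aligned}
|(\nabla^kM)(x_B(z))-\nabla^k(h*\gamma_B)(z-a)|&\le C_R\|h\|_\infty\,\kappa(z)e^{-|z-a|},\\
|\nabla^k(h*\gamma_B)(y)|&\le C_R\|h\|_\infty\,e^{-|y|}.
\end{aligned} \tag{6}
$$

*Proof.* Let $X\sim b$ and $Z_B\sim\gamma_B$ be independent. Given $X+Z_B=x_B(z)$, the vector $X-z$ has density $\pi(w)\propto\phi_B(w)e^{-E_z(w)}$, where by (4)

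$$
0\le E_z(w):=U(z+w)-U(z)-\nabla U(z)\cdot w\le C\kappa(z)(1+|w|)^3.
$$

By Jensen's inequality the normalizing integral lies in $[e^{-C\kappa(z)},1]$. Consequently

$$
\pi\le C\phi_B,\qquad |\pi-\phi_B|(w)\le C\kappa(z)(1+|w|)^3\phi_B(w). \tag{7}
$$

Put $J=\nabla^2U(z+w)$. Differentiating the convolution gives

$$
-\nabla^2\log b_B(x_B(z))=\mathbb E_\pi J-\operatorname{Cov}_\pi(\nabla U(z+w)).
$$

This is at most $\mathbb E_\pi J$. By Brascamp–Lieb it is at least

$$
\mathbb E_\pi[J-J(J+B^{-1})^{-1}J]=\mathbb E_\pi(J^{-1}+B)^{-1}.
$$

Both bounds are comparable to $\mathbb E_\pi\kappa(z+w)\,I$. By (4) and $\mathbb E_\pi|w|\le C$, this is comparable to $\kappa(z)I$, which proves (5).

Let $\bar w$ and $\Xi$ be the mean and covariance of $\pi$. Differentiating the conditional density in the observation gives

$$
(\nabla^kM)(x_B(z))=\int h(z-a+w)P_k(w)\pi(w)\,dw,
$$

with

$$
P_0=1,\qquad P_1=B^{-1}(w-\bar w),\qquad P_2=B^{-1}[(w-\bar w)(w-\bar w)^{\mathsf T}-\Xi]B^{-1}.
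$$

Replacing $(\pi,\bar w,\Xi)$ by $(\phi_B,0,B)$ gives $\nabla^k(h*\gamma_B)(z-a)$. By (7), both $\bar w$ and $\Xi-B$ are $O(\kappa(z))$. The two kernels therefore differ by at most $C\kappa(z)(1+|w|)^5\phi_B(w)$. Only $|w|\ge|z-a|-R$ contributes, and Gaussian decay gives (6). □

## 3 Realization of prescribed identified sets

*Proof of Theorem 1.1: common construction.* A linear change of variables reduces to $\Gamma=I$. Choose $s\in(0,1/4)$ so small that $A\preceq(1-4s)I$ on $\mathcal K$ and $b*\gamma_{(1-s)I}$ is within $\varepsilon/2$ of $\gamma_I$. The latter is possible because $b$ tends weakly to a point mass as $s\downarrow0$.

Let $(\Sigma_j)_{j\ge1}$ be dense in the open set of symmetric matrices

$$
\mathcal O=\{\Sigma:\ -I\prec\Sigma\prec(1-2s)I,\ \ \Sigma\not\preceq A\text{ for every }A\in\mathcal K\}.
$$

Every $A\in\mathbb S_+\setminus\mathcal K$ dominates some $\Sigma_j$. Indeed, $tA\in\mathcal O$ for $t=\min\{1,(1-3s)/\|A\|\}$, so $\mathcal O\cap\{\Sigma\prec tA\}$ is nonempty and open.

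Set

$$
\begin{gathered}
\mathcal B=\{(1-s)I-A:A\in\mathcal K\},\qquad B_j=(1-s)I-\Sigma_j,\\
\eta=\min\Big\{\frac1{4(d+1)},\frac{c_0}{16}\Big\},\qquad \eta_j=2^{-j}\eta\quad(j\ge0),\qquad N=2dC_0+4.
\end{gathered}
$$

All these covariances lie between $sI$ and $2I$, and no $B\in\mathcal B$ satisfies $B\preceq B_j$. For $j\ge1$, let $h_j$ be given by Lemma 2.2 for $(\mathcal B,B_j,\eta_j,N)$.

Fix a small $\delta>0$. Below we choose bounded, compactly supported functions $H_j$, $j\ge1$, placed so far out that

$$
\int(1+|x|^2)\,b\,|H_j|\le2^{-j}\delta. \tag{8}
$$

Let $H_0=P\,\mathbf 1_{\{|x|\le1\}}$, where $P$ is the polynomial of degree at most two that makes all moments of $b\sum_{j\ge0}H_j$ of order at most two vanish. The relevant Gram matrix is fixed and invertible, so $\|H_0\|_\infty\le C\delta$. Define

$$
u_B=\Big[b\Big(1+\sum_{j\ge0}H_j\Big)\Big]*\gamma_B=b_B(1+m),
\qquad m=\sum_{j\ge0}m_j,\quad m_j=\frac{(bH_j)*\gamma_B}{b_B}.
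$$

By (8) the series converges locally uniformly with all derivatives. From now on, $m_j$ and its derivatives are evaluated at $x_B(z)$. Lemma 2.3 gives

$$
|\nabla^km_0|\le C\delta e^{-|z|}\le C\delta\kappa(z),\qquad k\le2. \tag{9}
$$

Put $q=u_{(1-s)I}$. It has mass one, mean zero and covariance $I$, and it is within $\varepsilon$ of $\gamma_I$ when $\delta$ is small. For $A\in\mathcal K$ we have $q=u_{(1-s)I-A}*\gamma_A$. Conversely, if $q=f*\gamma_A$ with $A\succeq\Sigma_j$, Fourier transforms give $u_{B_j}=f*\gamma_{A-\Sigma_j}$.

It therefore suffices to make $u_B$ belong to the required latent class for every $B\in\mathcal B$, and to make every $u_{B_j}$ fall outside it. Since $0\in\mathcal K$, this also makes $q$ a probability density.

*Log-concave latent laws.* Take $H_j=\kappa(a_j)h_j(\cdot-a_j)$ for $j\ge1$. By (4) and (6), there are constants $C_j$, independent of $a_j$, such that

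$$
\begin{gathered}
|\nabla^km_j|\le C_j\kappa(a_j)e^{-|z-a_j|}\quad(k\le2),\\
|\kappa(z)^{-1}\nabla^2m_j-\nabla^2(h_j*\gamma_B)(z-a_j)|\le C_j\kappa(a_j).
\end{gathered} \tag{10}
$$

Choose $a_1,a_2,\dots$ successively, each far enough from the origin and its predecessors that (8) and the following conditions hold:

1. $|m_j|\le\eta_j$ and $|\nabla m_j|\le\eta_j\kappa(z)^{1/2}$ for all $z$ and all $sI\preceq B\preceq2I$.
2. $\nabla^2m_j\preceq2\eta_j\kappa(z)I$ for all $z$ and all $B\in\mathcal B$.
3. $\Delta m_j\ge(N-1)\kappa(a_j)$ at $(z,B)=(a_j,B_j)$.
4. $|\Delta m_i|\le\eta_i\kappa(a_j)$ at $(z,B)=(a_j,B_j)$ whenever $i\ne j$.

Condition 1 follows from (4) and the first line of (10). Conditions 2 and 3 follow from the second line and the choice of $h_j$. For condition 4, use $|\Delta m_i|\le C_i'\kappa(z)e^{-|z-a_i|/2}$; each step imposes only finitely many distance requirements. By (9), a sufficiently small initial choice of $\delta$ gives conditions 1, 2 and 4 for $m_0$ as well.

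Now $|m|\le1/2$, so $u_B>0$, and

$$
-\nabla^2\log u_B=-\nabla^2\log b_B-\frac{\nabla^2m}{1+m}+\frac{\nabla m\,\nabla m^{\mathsf T}}{(1+m)^2}. \tag{11}
$$

For $B\in\mathcal B$, the right side is at least $(c_0-8\eta)\kappa(z)I\succ0$. Thus $u_B$ is log-concave. At $(z,B)=(a_j,B_j)$ its trace is at most

$$
\Big[dC_0-\tfrac23(N-2)+1\Big]\kappa(a_j)<0.
$$

Thus $u_{B_j}$ is not log-concave, and $\mathcal I_{\rm lc}(q)=\mathcal K$.

*Unrestricted latent laws.* Take instead $H_j=-(\Delta h_j)(\cdot-a_j)$. Now (4) and (6) give

$$
|m_j+\Delta(h_j*\gamma_B)(z-a_j)|\le C_j\kappa(a_j),\qquad |m_j|\le C_je^{-|z-a_j|}.
$$

Choose the centers successively so that (8) holds, $m_j\ge-(d+1)\eta_j$ for $B\in\mathcal B$, and

$$
m_j\le1-N,\qquad |m_i|\le\eta_i\quad(i\ne j)\qquad\text{at }(z,B)=(a_j,B_j).
$$

Again (9) handles $m_0$. Then $1+m\ge1/2$ everywhere for $B\in\mathcal B$, whereas $1+m\le5/2-N<0$ at $(a_j,B_j)$. Hence $\mathcal I(q)=\mathcal K$. □

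*Proof of Corollary 1.2.* For $D$ in the ball we have $0\preceq\Lambda+D\preceq SI$. When $f_{\Lambda+D}$ exists, its covariance is $I-D\succ0$. The compatible inputs therefore correspond to the intersection of the ball with $\mathcal I_{\rm lc}(q)-\Lambda$, and Lemma 2.1 gives necessity. For sufficiency, apply Theorem 1.1 with

$$
\mathcal K=\{A\in\mathbb S_+:A\preceq\Lambda+D\text{ for some }D\in\mathcal E\},\qquad\Gamma=I+\Lambda,
$$

and take $\rho=f_\Lambda$. □

## 4 Saddle-point inversion for log-concave observations

Throughout this section, $q$ is log-concave and $\mathcal K=\mathcal I(q)$ contains some $A_0\succ0$. Then $q=e^{-V}$ is a bounded positive density with an entire extension. Let $Z\sim\gamma_I$.

The set $W=\operatorname{conv}\{w:ww^{\mathsf T}\in\mathcal K\}$ is a symmetric convex body. Write $\|\cdot\|_W$ for its norm. If $A\in\mathcal K$ and $|u|\le1$, then $w=A^{1/2}u$ satisfies $ww^{\mathsf T}\preceq A$, so $w\in W$. The support function of $W$ is therefore $\sqrt{\sigma_{\mathcal K}}$. Comparison of support functions gives

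$$
A\in\mathcal K^{\rm out}\iff\|A^{1/2}u\|_W\le|u|\text{ for all }u,
\qquad ww^{\mathsf T}\in\mathcal K^{\rm out}\iff w\in W. \tag{12}
$$

For $x\in\mathbb R^d$ define the entire function

$$
F_x(z)=\frac{q(x+z)}{q(x)}\,e^{\nabla V(x)\cdot z}.
$$

Log-concavity gives $0<F_x\le1=F_x(0)$ on $\mathbb R^d$.

**Lemma 4.1 (Uniform complex growth).** *For all real $x,a,y$,*

$$
|F_x(a+iy)|\le e^{\|y\|_W^2/2},\qquad y^{\mathsf T}\nabla^2V(x)y\le\|y\|_W^2. \tag{13}
$$

*Proof.* We use the identity $|\phi_B(a+iy)|=e^{y^{\mathsf T}B^{-1}y/2}\phi_B(a)$. With $B=A_0$ it shows that $F_x(a+iy)$ is bounded when $y$ is bounded. By the three-lines theorem, $\Psi(y)=\log\sup_a|F_x(a+iy)|$ is convex.

Let $ww^{\mathsf T}\in\mathcal K$. The law $q*\gamma_{\epsilon I}$ has a Gaussian component of covariance $B=ww^{\mathsf T}+\epsilon I$, and $w^{\mathsf T}B^{-1}w\le1$. Applying the same identity and letting $\epsilon\downarrow0$ gives $|q(a+itw)|\le e^{t^2/2}q(a)$. Hence $\Psi(tw)\le t^2/2$. Convexity extends this to all $w\in W$, which is the first bound. Expanding it to second order at $a=0$, $y=0$ gives the second. □

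For $0<\theta<1$ and $A\in\theta\mathcal K^{\rm out}$, define

$$
f_A(y)=\mathbb E\,q(y+iA^{1/2}Z),\qquad G_{x,A}(a)=\mathbb E\,F_x(a+iA^{1/2}Z).
$$

By (12) and (13), these functions are entire, and on $\mathbb R^d$ they satisfy $|f_A|\le(1-\theta)^{-d/2}q$ and $|G_{x,A}|\le(1-\theta)^{-d/2}$. They are real on $\mathbb R^d$ by the symmetry of $Z$.

The Fourier transform of $q(\cdot+iy)$ is $e^{\xi\cdot y}\widehat q(\xi)$, so $\widehat f_A=e^{\xi^{\mathsf T}A\xi/2}\widehat q$. The notation thus agrees with Section 1, and $A\in\mathcal I(q)$ exactly when $f_A\ge0$.

**Proposition 4.2 (Saddle-point representation).** *Let $A\in\theta\mathcal K^{\rm out}$ with $\theta<1$, and write $p=\nabla V(x)$. Then*

$$
f_A(x-Ap+a)=q(x)\,e^{p^{\mathsf T}Ap/2-p\cdot a}\,G_{x,A}(a). \tag{14}
$$

*The map $x\mapsto x-A\nabla V(x)$ is onto. If $A\in\mathcal I_{\rm lc}(q)$, then $G_{x,A}(0)\ge1$ for every $x$.*

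*Proof.* The integral

$$
(2\pi)^{-d/2}\int_{\mathbb R^d}q\big(y+A^{1/2}(u+it)\big)\,e^{(u+it)\cdot(u+it)/2}\,dt
$$

equals $f_A(y)$ at $u=0$. Its integrand is entire in $u+it$ and bounded by $(\sup q)\,e^{|u|^2/2-(1-\theta)|t|^2/2}$. By Cauchy's theorem the integral does not depend on $u\in\mathbb R^d$. Taking $y=x-Ap+a$ and $u=A^{1/2}p$ gives (14).

For fixed $y$, the function $u\mapsto|u|^2/2-V(y+A^{1/2}u)$ has Hessian at least $(1-\theta)I$, by (12) and (13). At its minimizer, $x=y+A^{1/2}u$ satisfies $u=A^{1/2}\nabla V(x)$. Hence $y=x-A\nabla V(x)$.

Finally let $A\in\mathcal I_{\rm lc}(q)$ and $G=G_{x,A}$. By (14), $G$ is nonnegative and log-concave. Substituting (14) in $f_A*\gamma_A=q$ and completing the square gives $G*\gamma_A=F_x$. Thus $G\,d\gamma_A$ is a probability measure, and Gaussian integration by parts shows that its mean is $A\nabla F_x(0)=0$. Two applications of Jensen's inequality give

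$$
\log G(0)\ge\int G\log G\,d\gamma_A\ge0.\qquad\square
$$

For $A\in\mathcal K^{\rm out}$ we will also use $\psi_x(\lambda)=\mathbb E F_x(\lambda A^{1/2}Z)$. By (12) and (13), it is holomorphic for $|\operatorname{Im}\lambda|<1$, with

$$
|\psi_x(\lambda)|\le(1-|\operatorname{Im}\lambda|^2)^{-d/2},\qquad
\psi_x(i\sqrt t)=G_{x,tA}(0)\quad(0\le t<1). \tag{15}
$$

## 5 Rigidity consequences

### 5.1 References with positive curvature

*Proof of Theorem 1.3.* Under (a) we have $\Lambda+\tau I\in\mathcal I(\rho*\gamma_\Lambda)$, so (b) fails.

Suppose conversely that (b) fails. It still fails after $\Lambda$ is replaced by $\Lambda+I$, so we may assume $\Lambda\succ0$. Section 4 then applies to $q=\rho*\gamma_\Lambda$. We have $v^{\mathsf T}\Lambda v<\sigma_{\mathcal K}(v)$ on the unit sphere. By compactness there is $\theta<1$ such that $A_\tau=\Lambda+\tau I\in\theta\mathcal K^{\rm out}$ for all small $\tau\ge0$.

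Cauchy's estimates and (13) give

$$
|\nabla^kF_x(iy)|\le Ce^{(\|y\|_W+1)^2/2},\qquad k\le3,
$$

with $C$ independent of $x$. Every point of the segment joining $\Lambda^{1/2}Z$ to $A_\tau^{1/2}Z$ has $W$-norm at most $\sqrt\theta\,|Z|$. Taking expectations therefore gives, for $k\le2$,

$$
\sup_x|\nabla^kG_{x,A_\tau}(0)|\le C,\qquad
\sup_x|\nabla^kG_{x,A_\tau}(0)-\nabla^kG_{x,\Lambda}(0)|\le C\|A_\tau^{1/2}-\Lambda^{1/2}\|.
$$

Since $f_\Lambda=\rho$, Proposition 4.2 gives $G_{x,\Lambda}(0)\ge1$ and $-\nabla^2\log G_{x,\Lambda}(0)\succeq cI$. Hence, for some $\tau>0$ and $\beta<\infty$,

$$
G_{x,A_\tau}(0)\ge\tfrac12,\qquad \tfrac c2I\preceq-\nabla^2\log G_{x,A_\tau}(0)\preceq\beta I\qquad\text{for all }x.
$$

By (14) and surjectivity, $\nu=f_{A_\tau}$ is positive and has these curvature bounds everywhere. Its Fourier transform shows that it has mass one and that $\nu*\gamma_{\tau I}=\rho$. □

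### 5.2 Combining Gaussian components

*Proof of the inclusions in Theorem 1.4.* Only the middle inclusion in (2) needs proof. First assume that $\mathcal K$ contains a positive definite matrix, and let $A\in\mathcal K^{\rm in}$. By (12), the operator $L=\sum_{i,j}A_{ij}\partial_i\partial_j$ is a convex combination of operators $\partial_w^2$ with $w\in W$.

For $w_1,\dots,w_k\in W$, apply Cauchy's estimate to $F_x(\sum_lz_lw_l)$ on the polydisc of radius $r=\sqrt{2/k}$. By (13),

$$
|\partial_{w_1}^2\cdots\partial_{w_k}^2F_x(0)|\le2^kr^{-2k}e^{k^2r^2/2}=(ek)^k.
$$

It follows that $|L^kF_x(0)|\le(ek)^k$. The Gaussian moment formula gives the Taylor expansion

$$
\psi_x(\lambda)=\sum_{k\ge0}\frac{\lambda^{2k}}{2^kk!}L^kF_x(0),\qquad|\lambda|<1.
$$

Take $\lambda=i/\sqrt8$. Since $k^k\le e^kk!$ and $e^2<8$,

$$
G_{x,A/8}(0)\ge1-\sum_{k\ge1}(e^2/16)^k>0.
$$

Proposition 4.2 now gives $f_{A/8}>0$, so $A/8\in\mathcal K$.

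In general, apply this case to $q_\epsilon=q*\gamma_{\epsilon I}$. Its identified set contains $\mathcal K$, so $\frac18\mathcal K^{\rm in}\subset\mathcal I(q_\epsilon)$. Let $\epsilon\downarrow0$ and use Lévy's continuity theorem. Sharpness is proved in Section 6. □

### 5.3 Equality of the two identified sets

*Proof of Theorem 1.5: necessity.* Suppose $\mathcal I(q)=\mathcal I_{\rm lc}(q)=\mathcal K$. Then $q$ is log-concave. Given $A\in\mathcal K^{\rm out}$, let $t$ be the largest number in $[0,1]$ with $tA\in\mathcal K$, and suppose $t<1$.

For every $\epsilon>0$ we have $A\in\mathcal I(q_\epsilon)^{\rm out}$ and $tA\in\mathcal I_{\rm lc}(q_\epsilon)$. Form the functions $\psi_x$ for $q_\epsilon$ and $A$. Proposition 4.2 gives $\psi_x(i\sqrt t)\ge1$. By (15), these functions are equicontinuous near $i\sqrt t$, uniformly in $x$ and $\epsilon$.

Thus some $t'\in(t,1)$ satisfies $\psi_x(i\sqrt{t'})>0$ for all $x$ and $\epsilon$. This gives $t'A\in\mathcal I(q_\epsilon)$, and hence $t'A\in\mathcal K$ as $\epsilon\downarrow0$. The contradiction proves $A\in\mathcal K$.

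*Sufficiency.* Let $\mathcal K=\mathcal K^{\rm out}$, and rescale so that $A\preceq I/2$ on $\mathcal K$. Use the density $b$ of Section 2 with $s=1/2$. Uniformly over $B=I-A$ with $A\in\mathcal K$,

$$
b_B(x)\ge ce^{-C|x|^{3/2}},\qquad
c\kappa(x)I\preceq-\nabla^2\log b_B(x)\preceq CI,\qquad
|\nabla\log b_B(x)|\le C|x|. \tag{16}
$$

The first bound follows by restricting the Gaussian integral to the unit ball. The second follows from (5), because $z^{\mathsf T}B^{-1}x_B(z)\ge|z|^2$ implies $|z|\le2|x_B(z)|$. The third follows from the second and the evenness of $b_B$.

Choose unit vectors $v_j$ having every unit vector as a subsequential limit. With $R_j=8j$ and frequencies $T_j\ge j$ to be fixed, put

$$
g_j(x)=\alpha_j\cos(T_jv_j\cdot x)\,\phi_{R_jI}(x),\qquad
\alpha_j=\exp\Big\{\frac{T_j^2}2\Big(1-\sigma_{\mathcal K}(v_j)-\frac2{R_j}\Big)\Big\}\ge e^{T_j^2/8}.
$$

Gaussian conditioning gives

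$$
g_j*\gamma_B(x)=\alpha_j\,e^{-T_j^2v_j^{\mathsf T}(R_j^{-1}I+B^{-1})^{-1}v_j/2}\,
\phi_{R_jI+B}(x)\cos\big(T_jR_jv_j^{\mathsf T}(R_jI+B)^{-1}x\big).
$$

Since $(R_j^{-1}I+B^{-1})^{-1}\succeq B-R_j^{-1}I$ and $v_j^{\mathsf T}Bv_j\ge1-\sigma_{\mathcal K}(v_j)$, the coefficient in front of the Gaussian density is at most $e^{-T_j^2/(2R_j)}$. By (16), the ratio $(g_j*\gamma_B)/b_B$ and its first two derivatives are bounded by

$$
C_jT_j^2e^{-T_j^2/(2R_j)}\kappa(x),
$$

where $C_j$ does not depend on $T_j$ or $A$. Fix a small $\eta\in(0,1/2)$. Choose $T_j$ so large that this bound is at most $2^{-j}\eta\,\kappa(x)$ and that $\alpha_j\ge4$.

For $A\in\mathcal K$, the series

$$
\widetilde f_A=b_{I-A}+\sum_{j\ge1}g_j*\gamma_{I-A}
$$

converges in $L^1$. Its sum is positive, and by (11) and (16) it is log-concave when $\eta$ is small. Also $\widetilde f_A*\gamma_A=\widetilde f_0$. The law $q=\widetilde f_0/\int\widetilde f_0$ therefore satisfies $\mathcal K\subset\mathcal I_{\rm lc}(q)$.

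Each $\widehat g_j$ is nonnegative, and $\widehat g_j(T_jv_j)\ge\alpha_j/2$. Since $\int\widetilde f_0\le2$,

$$
\widehat q(T_jv_j)\ge\tfrac12(\alpha_j/2-1)e^{-T_j^2/2}
\ge\tfrac18\exp\Big\{-\frac{T_j^2}2\Big(\sigma_{\mathcal K}(v_j)+\frac2{R_j}\Big)\Big\}.
$$

Any $A\in\mathcal I(q)$ satisfies $|\widehat q(\xi)|\le e^{-\xi^{\mathsf T}A\xi/2}$. Hence $v_j^{\mathsf T}Av_j\le\sigma_{\mathcal K}(v_j)+o(1)$, and subsequential limits give $A\in\mathcal K^{\rm out}=\mathcal K$. □

## 6 Explicit polynomial examples

Let $q\propto Q\phi_I$ for a positive polynomial $Q$. For $0\preceq A\prec I$, put $A'=A(I-A)^{-1}$ and let $Q_A$ be the unique polynomial with $Q_A*\gamma_{A'}=Q$. Gaussian conditioning gives

$$
\big[\phi_{I-A}(x)\,Q_A((I-A)^{-1}x)\big]*\gamma_A=Q\phi_I.
$$

Gaussian convolution is injective on finite signed measures. Therefore $A\in\mathcal I(q)$ exactly when $Q_A\ge0$.

*Sharpness in Theorem 1.4.* Take $Q=2+|x|^2$. Then $\nabla^2\log Q\preceq I$, so $q$ is log-concave. Here $Q_A=2-\operatorname{tr}A'+|x|^2$. Thus $\mathcal K=\mathcal I(q)$ contains $\frac23vv^{\mathsf T}$ for every unit vector $v$, and $\frac23I\in\mathcal K^{\rm out}$. On the other hand, $tI\in\mathcal K$ only if $t\le2/(d+2)$. □

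The last example shows that two-sided curvature of the observation law does not make $\mathcal I(q)$ convex.

**Proposition 6.1 (An explicit nonconvex identified set).** *The planar density*

$$
q(x,y)\propto\big(x^4+4x^2y^2+y^4+30x^2+30y^2+89\big)\,e^{-(x^2+y^2)/2}
$$

*has two-sided positive potential-curvature bounds. The set $\mathcal I(q)$ contains $\operatorname{diag}(\frac23,\frac45)$ and $\operatorname{diag}(\frac45,\frac23)$, but not their average.*

*Proof.* Write $Q$ for the polynomial and $r^2=x^2+y^2$. Then $\nabla^2Q\preceq(60+20r^2)I$ and $Q\ge89+30r^2$, so $-\nabla^2\log q\succeq\frac{29}{89}I$. The upper curvature bound holds because $\nabla Q/Q$ and $\nabla^2Q/Q$ are bounded.

For $A'=\operatorname{diag}(\alpha,\beta)$,

$$
\begin{aligned}
Q_A={}&x^4+4x^2y^2+y^4+(30-6\alpha-4\beta)x^2+(30-4\alpha-6\beta)y^2\\
&+89-30(\alpha+\beta)+3\alpha^2+4\alpha\beta+3\beta^2.
\end{aligned}
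$$

The first covariance has $(\alpha,\beta)=(2,4)$, which gives

$$
Q_A=x^4+4x^2y^2+2x^2+(y^2-1)^2\ge0.
$$

The second follows by symmetry. Their average $\frac{11}{15}I$ has $\alpha=\beta=\frac{11}4$, and then $Q_A(0,0)=-\frac38$. □

## References

[1] H. J. Brascamp and E. H. Lieb, On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation, *J. Funct. Anal.* **22** (1976), 366–389.

[2] P. Forré, Foundations of independent component analysis, arXiv:2608.13229, 2026.

[3] I. I. Hirschman and D. V. Widder, *The Convolution Transform*, Princeton University Press, 1955.

[4] A. I. Il'inskii, Gaussian components of finite mixtures of probability distributions, *Theory Probab. Appl.* **54** (2010), 687–693.

[5] Yu. V. Linnik and I. V. Ostrovskii, *Decomposition of Random Variables and Vectors*, American Mathematical Society, 1977.

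[6] C. Matias, Semiparametric deconvolution with unknown noise variance, *ESAIM Probab. Stat.* **6** (2002), 271–292.

[7] N. N. Nguyen and X. Nguyen, Identifiability of infinite location-scale Gaussian mixtures, arXiv:2611.29836, 2026.

[8] T. Nguyen, D. Le, N. Bariletto and N. Ho, Local latent recovery in infinite Gaussian mixtures: sharp near-polynomial rates, arXiv:2612.13478, 2026.

[9] C. R. Rao, A decomposition theorem for vector variables with a linear structure, *Ann. Math. Statist.* **40** (1969), 1845–1849.

[10] A. Saumard and J. A. Wellner, Log-concavity and strong log-concavity: a review, *Stat. Surv.* **8** (2014), 45–114.

[11] S. Schubr, Sharp transport identification with unknown Gaussian covariance, preprint, Luminary Oddities, October 2026.

[12] H. Teicher, On the mixture of distributions, *Ann. Math. Statist.* **31** (1960), 55–73.
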